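# REGRET LOWER BOUNDS FOR ADAPTIVE OPTIMIZATION ON THE SPD MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regret bounds of AdaGrad and AMSGrad are sums over coordinates, so they do not grow with the dimension when the gradients are concentrated on a few coordinates. This paper asks whether any algorithm has such a bound for geodesically convex losses on the manifold of $n\times n$ symmetric positive definite (SPD) matrices with the affine-invariant metric. The comparators have eigenvalues in $[e^{-r},e^r]$, and the algorithm is deterministic and observes one gradient per round.

For every $r>0$, all large $n$ and all $T\ge Cn^4$, every such algorithm can be forced to have regret $n^c\sqrt T$ while the observed gradients are supported, up to an error $1/n$, on one fixed row and column. For $r\ge1100$, the same holds with one fixed entry. Here $c,C>0$ depend only on $r$. The row-wise AdaGrad bound therefore fails by a polynomial factor at every radius, and the element-wise bound fails at a constant radius. In contrast, both bounds hold in matrix-entry coordinates, with constants independent of $n$, if each loss function is revealed in full.

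## 1 INTRODUCTION

Many learning problems ask for a point that makes a sum of losses small. When the losses arrive one at a time, an algorithm is judged by its regret

$$Reg_T=\sum_{t=1}^TF_t(X_t)-\min_{U\in\mathcal B}\sum_{t=1}^TF_t(U),\tag{1}$$

where $X_t$ is chosen before $F_t$ is seen and $\mathcal B$ is a set of comparators. In Euclidean spaces, AdaGrad (Duchi et al., 2011) and AMSGrad (Reddi et al., 2018) give each coordinate its own stepsize. A coordinate that receives almost no gradient then contributes almost nothing to the regret bound. This is the main theoretical reason to prefer these methods to a scalar stepsize.

In covariance estimation, metric learning and matrix averaging, the variable is an SPD matrix, and the losses are often convex along geodesics rather than along lines. It is natural to ask for the same benefit there.

Bonnabel (2013) introduced Riemannian stochastic gradient descent, and Zhang & Sra (2016) gave the comparison inequality behind its global analysis. Bécigneul & Ganea (2019) obtained adaptive regret bounds on product manifolds, with one stepsize per factor. Anonymous (2027) proposed RAdam and RAMSGrad, which scale each coordinate of the gradient in a field of orthonormal bases, such as the Cholesky basis of the SPD manifold. The regret bound for RAMSGrad, however, uses an extra step that drives the coordinate stepsizes together, and it contains the dimension explicitly. This leaves open whether a better analysis, or a different algorithm, can recover the Euclidean guarantee.

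The closest lower bounds concern other questions. Criscitiello & Boumal (2023), Criscitiello (2026) and Wu et al. (2026) show that the complexity of geodesically convex optimization on hyperbolic space grows with the curvature-scaled radius. They measure gradients in the Riemannian norm and do not address sparsity. Soleymani et al. (2026) show that Euclidean mirror descent can have linear regret against a comparator field with nonzero circulation, which is an obstruction for a particular family of algorithms.

This paper makes the following contributions. Throughout, the comparators have eigenvalues in $[e^{-r},e^r]$.

- For every $r>0$, we prove that every deterministic algorithm with one gradient per round misses the row-wise AdaGrad bound on the SPD manifold by a factor $n^{c}$, for large $n$ and $T\ge Cn^4$.
- For $r\ge1100$, we prove the same for the element-wise AdaGrad bound. Both results allow unlimited memory and computation.
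- We give an algorithm that attains both bounds in matrix-entry coordinates, with constants depending only on $r$, when past losses are known in full. The gap is therefore caused by gradient feedback, which suffices for these bounds in Euclidean spaces.

Section 2 fixes notation and recalls the Euclidean bounds. Section 3 describes the hard instance and states the results. Section 4 concludes, and the Appendix contains the proofs.

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the operator norm of a matrix or the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, and $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line.

### 2.1 Riemannian Optimization

A Hadamard manifold is complete, simply connected and nonpositively curved. On such a manifold, $\mathrm{Log}_x=\mathrm{Exp}_x^{-1}$ is defined everywhere. A differentiable geodesically convex function satisfies

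$$F(u)\ge F(x)+\langle\operatorname{grad}F(x),\mathrm{Log}_xu\rangle_x.$$

The distance to a point or to a geodesic is geodesically convex.

For a random point $U$ with finitely many values, $\frac12\mathbb E\,d^2(\cdot,U)$ is 1-strongly geodesically convex and has gradient $-\mathbb E\,\mathrm{Log}_xU$. Its unique stationary point $x^*$ is the Karcher mean of $U$. Strong convexity gives

$$\langle\mathbb E\,\mathrm{Log}_xU,\ \mathrm{Log}_xx^*\rangle_x\ge d^2(x,x^*).\tag{2}$$

### 2.2 The SPD Manifold

With the metric $\langle\xi,\eta\rangle_X=\operatorname{tr}(\xi X^{-1}\eta X^{-1})$, the set $\mathcal S^n_{++}$ is a Hadamard manifold (Bhatia, 2007). Its logarithm is

$$\mathrm{Log}_XU=X\log(X^{-1}U)=U^{1/2}\varphi(U^{-1/2}XU^{-1/2})U^{1/2},\qquad\varphi(w)=-w\log w.\tag{3}$$

The comparator set in (1) is

$$\mathcal B_r=\{X:e^{-r}I\preceq X\preceq e^rI\}.$$

It is compact, and it is convex both along lines and along geodesics. Every point within distance 1 of $\mathcal B_r$ lies in $\mathcal B_{r+1}$.

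Let $G_t$ be the symmetric Euclidean gradient of $F_t$ at $X_t$, so that $\operatorname{grad}F_t(X_t)=X_tG_tX_t$. Let $X_t=L_tL_t^\top$ be the Cholesky decomposition, and put

$$g_t=L_t^{-1}\operatorname{grad}F_t(X_t)L_t^{-\top}=L_t^\top G_tL_t.$$

Then $\|g_t\|_F$ is the Riemannian norm of the gradient. The entries of $g_t$, with a factor $\sqrt2$ off the diagonal, are the coordinates used by RAdam and RAMSGrad.

### 2.3 AdaGrad and Its Regret Bounds

For a sequence $g=(g_1,\dots,g_T)$ of symmetric matrices, define

$$\mathrm{Ent}(g)=\sum_{i\le j}\Big(\sum_t g_{t,ij}^2\Big)^{1/2},\qquad\mathrm{Row}(g)=\sum_i\Big(\sum_t\sum_{j\ge i}g_{t,ij}^2\Big)^{1/2}.$$

Both are norms, and $\mathrm{Row}(g)\le\mathrm{Ent}(g)$.

Every row of a matrix in $\mathcal B_r$ has norm at most $e^r$. Hence, for losses that are convex along lines, diagonal AdaGrad guarantees $Reg_T\le C\,\mathrm{Ent}(G)$. Its block version, with one stepsize per row of the upper triangle, guarantees $Reg_T\le C\,\mathrm{Row}(G)$; see Zhang et al. (2026) for row-wise methods. These algorithms are deterministic, use one gradient per round, and have constants independent of $n$.

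## 3 LIMITS OF ADAPTIVITY ON THE SPD MANIFOLD

### 3.1 Design of the Hard Instance

We first outline the construction. The adversary draws a hidden comparator $U$ and releases information about it gradually. A small term in each gradient penalizes any iterate that is not close to the conditional Karcher mean of $U$. The main term is a random sign times a sparse matrix. It produces regret in proportion to what that sign reveals about $\mathrm{Log}_{X_t}U$. This use of a posterior martingale comes from repeated games with incomplete information (Mertens & Zamir, 1977).

In a Euclidean space, a row of the conditional mean is a bounded martingale, and so it has bounded expected quadratic variation. The Karcher mean behaves differently. If $U=e^{\pm rS}$ for a random symmetric orthogonal matrix $S$, the linearized equation for the mean contains the map $x\mapsto\mathbb E[SxS]$. We choose $S$ so that this map passes a signal from many rows into the first one, and so that new information keeps redirecting the signal to new columns.

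One stage of the construction applies the Haar matrix to step functions. Its logarithmic gain is the one familiar from triangular truncation (Kwapień & Pełczyński, 1970), and its smallest case is the interferometer of Elitzur & Vaidman (1993). Stacking a logarithmic number of stages gives a polynomial gain. To pass from the linearized equation to the true Karcher mean, we use analyticity and Markov's polynomial inequality, as in the polynomial method (Nisan & Szegedy, 1994).

### 3.2 Regret Analysis

The lower bound holds in the following model.

**Assumption 3.1.** *The algorithm is deterministic. It knows $n,r,T$ and chooses $X_t\in\mathcal S^n_{++}$ from the values $F_s(X_s)$ and gradients $\operatorname{grad}F_s(X_s)$, $s<t$.*

**Assumption 3.2.** *Each $F_t$ is continuously differentiable, geodesically convex and 4-Lipschitz on all of $\mathcal S^n_{++}$.*

Assumption 3.1 covers RAdam and RAMSGrad with any parameters. It does not require the iterates to stay in $\mathcal B_r$.

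**Theorem 3.3** (Lower bound for nearly sparse gradients)**.** *Consider either of the following cases.*

- *Row case: $r>0$, and $\mathcal V$ is the space of symmetric matrices supported on the first row and column.*
- *Entry case: $r\ge1100$, and $\mathcal V$ is the space of multiples of $e_1e_1^\top$.*

*There are $c,C>0$, depending only on $r$, with the following property. Let $n\ge C$, $\delta\in(0,1]$ and $T\ge Cn^2/\delta^2$. For every algorithm satisfying Assumption 3.1, there are losses satisfying Assumption 3.2 such that*

$$g_t=g_t'+g_t'',\qquad g_t'\in\mathcal V,\qquad\|g_t'\|_F\le1,\qquad\|g_t''\|_F\le\delta$$

*for all $t$, and*

$$Reg_T\ge n^c\sqrt T.\tag{4}$$

*Proof.* See Appendix 5.3.1. □

**Corollary 3.4.** *Let $n\ge C$ and $T\ge Cn^4$. Suppose that an algorithm satisfying Assumption 3.1 guarantees one of the following for all losses satisfying Assumption 3.2:*

1. *$Reg_T\le\Lambda\,\mathrm{Row}(g)$, where $r>0$;*
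2. *$Reg_T\le\Lambda\,\mathrm{Ent}(g)$, where $r\ge1100$.*

*Then $\Lambda\ge n^c/2$. If the iterates stay in $\mathcal B_r$, the same holds with $G$ in place of $g$ and with the conclusion $\Lambda\ge e^{-r}n^c/2$.*

*Proof.* See Appendix 5.3.2. □

Taking $T$ of order $n^4$ shows that extra powers of $\log n$ and $\log T$ cannot repair the Euclidean bounds. The result is consistent with the RAMSGrad bound of Anonymous (2027), which contains the dimension.

The next theorem shows that the bounds in Euclidean coordinates become attainable with more feedback.

**Algorithm 1** Row-wise regularized leader

Require: radius $r$; access to $F_s$ after round $s$.

1. **for** $t=1$ to $T$ **do**
2. $\quad P_{t,i}=\big(\sum_{s<t}\sum_{j\ge i}G_{s,ij}^2\big)^{1/2}$ for $i\in[n]$;
3. $\quad$ choose $X_t\in\mathcal B_r$ minimizing $\Psi_t(X)=\sum_{s<t}F_s(X)+\sum_iP_{t,i}X_{ii}$;
4. **end for**

**Theorem 3.5** (Full information)**.** *For every $r>0$, all $n,T$, and all differentiable geodesically convex losses, Algorithm 1 satisfies*

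$$Reg_T\le C\,\mathrm{Row}(G)\le C\,\mathrm{Ent}(G),$$

*where $C$ depends only on $r$.*

*Proof.* See Appendix 5.3.3. □

Algorithm 1 adapts the scale-free method of Orabona & Pál (2018). Its regularizer is linear in $X$, and the convexity that the analysis needs comes from the geodesics. Theorem 3.5 and Corollary 3.4 together give a polynomial gap between the two kinds of feedback, for the same losses, comparators and benchmark.

## 4 CONCLUSIONS

On the SPD manifold, no deterministic method with one gradient per round has AdaGrad's dimension-free regret guarantee. This holds for the row-wise bound at every radius and for the element-wise bound when $r\ge1100$. Within this model, no choice of stepsizes, momentum or vector transport avoids the loss.

The exponent $c$ is small, and neither it nor the threshold 1100 has been optimized. The element-wise bound for small $r$ remains open. The lower bounds do not cover independently sampled losses, or the expected regret of a randomized algorithm against an oblivious adversary.

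## REFERENCES

Anonymous. Adaptive optimization algorithms on manifolds. Submitted to *ICLR*, 2027.

D. Azagra and J. Ferrera. Inf-convolution and regularization of convex functions on Riemannian manifolds of nonpositive curvature. *Revista Matemática Complutense*, 19, 2006.

G. Bécigneul and O.-E. Ganea. Riemannian adaptive optimization methods. In *ICLR*, 2019.

R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 58, 2013.

C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In *COLT*, 2023.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

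A. Elitzur and L. Vaidman. Quantum mechanical interaction-free measurements. *Foundations of Physics*, 23, 1993.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27, 1977.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 716, 2018.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

A. Soleymani, G. Farina, and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.

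H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In *COLT*, 2016.

W. Zhang, R. Yu, and P. Zhao. Matrix AdaGrad: Row-wise and column-wise adaptive subgradient methods. arXiv:2609.21815, 2026.

## 5 APPENDIX

Throughout the Appendix,

$$b=\frac{r\coth r-1}{8}>0,\qquad\theta=\frac b{1+b}.$$

We set $p=1$ in the row case and $p=2$ in the entry case.

### 5.1 Geometric Lemmas

#### 5.1.1 Lemma 5.1

The first lemma turns prescribed gradients into losses. Its nonsmooth step follows an idea of Criscitiello & Boumal (2023).

**Lemma 5.1.** *Let $x,u$ be points of a Hadamard manifold, let $\xi$ be a tangent vector at $x$, and let $\lambda>0$. There is a $C^1$, geodesically convex, $2\|\xi\|_x$-Lipschitz function $F$ with*

$$F(x)=0,\qquad\operatorname{grad}F(x)=\xi,\qquad F(u)\le\langle\xi,\mathrm{Log}_xu\rangle_x+\lambda.$$

*Proof.* For $\mu>0$, put $z=\mathrm{Exp}_x(-\mu\xi)$ and $v=\mu^{-1}\mathrm{Log}_zx$. Thus $v$ is the parallel transport of $\xi$ to $z$. Let $\gamma$ be a complete unit-speed geodesic with $\gamma(0)=z$ and $\gamma(l)=u$, where $l=d(z,u)$. Write $v=a\gamma'(0)+w$ with $w\perp\gamma'(0)$. Set $q=\gamma(-1)$ if $a\ge0$ and $q=\gamma(l+1)$ otherwise, and define

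$$f(y)=\|w\|_z\,d(y,\gamma)+|a|\big(d(y,q)-d(z,q)\big).$$

This function is geodesically convex and $2\|\xi\|_x$-Lipschitz. It satisfies $f(z)=0$ and $f(u)=al=\langle v,\mathrm{Log}_zu\rangle_z$. Its derivative at $z$ in a direction $\eta$ is

$$\|w\|_z\|\eta^\perp\|_z+a\langle\gamma'(0),\eta\rangle_z\ge\langle v,\eta\rangle_z,$$

so $v$ is a subgradient at $z$.

On a Hadamard manifold, the envelope $f_\mu(y)=\min_{y'}\{f(y')+d^2(y,y')/(2\mu)\}$ of a convex Lipschitz function is convex and $C^1$ (Azagra & Ferrera, 2006). Its gradient at $y$ is $-\mu^{-1}\mathrm{Log}_yy'$, where $y'$ is the minimizer. Since $\mu^{-1}\mathrm{Log}_{y'}y$ is a subgradient of $f$, the Lipschitz bound is preserved.

For $y=x$, the minimizer is $z$, because $v-\mu^{-1}\mathrm{Log}_zx=0$. Hence $\operatorname{grad}f_\mu(x)=\xi$ and $f_\mu(x)\ge0$. The function $F=f_\mu-f_\mu(x)$ satisfies

$$F(u)\le f(u)=\langle v,\mathrm{Log}_zu\rangle_z.$$

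The right side tends to $\langle\xi,\mathrm{Log}_xu\rangle_x$ as $\mu\to0$. □

#### 5.1.2 Lemma 5.2

**Lemma 5.2.** *The logarithm (3) has the following properties.*

*(i) Around each pair in $\mathcal B_{r+1}\times\mathcal B_{r+1}$, it extends holomorphically to complex symmetric pairs within operator-norm distance $c$. The extension and its first two derivatives are bounded by $C$ in operator norm.*

*(ii) If $S$ is real symmetric and $S^2=I$, then*

$$\tfrac12\big(\mathrm{Log}_{I+x}e^{rS}+\mathrm{Log}_{I+x}e^{-rS}\big)=-x-4b(x-SxS)+O(\|x\|^2).$$

*(iii) Let $U^\pm\in\mathcal B_r$ be diagonal with $U^\pm_{11}=1$. Suppose that they differ only at one position $k\ne1$, where $U^+_{kk}=e^r$ and $U^-_{kk}=1$. Then $D(X)=\frac12(\mathrm{Log}_XU^+-\mathrm{Log}_XU^-)$ satisfies*

$$D(I+x)_{1k}=\kappa_1x_{1k}+O(\|x\|^2),\qquad D(I+x)_{11}=\kappa_2x_{1k}^2+O(\|x\|^3).$$

*Here $\kappa_1,\kappa_2$ depend only on $r$. We have $\kappa_1>0$, and $\kappa_2>0$ if $r\ge2$.*

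*Proof.* (i) Express $U^{\pm1/2}$ and $\varphi$ in (3) by Cauchy integrals over a fixed contour in the right half-plane that encloses $[e^{-2r-2},e^{2r+2}]$. At a real pair, the matrices involved are symmetric with spectra in this interval, so their resolvents on the contour are bounded by $C$. A Neumann series keeps the resolvents bounded under perturbations of norm $c$. Cauchy's estimates bound the derivatives on a smaller neighborhood.

For the other parts, let $U=\operatorname{diag}(1/w_i)$. Expanding the resolvent in the same integral gives the Daleckii–Krein formula, where brackets denote divided differences:

$$(\mathrm{Log}_{I+x}U)_{ij}=(\log U)_{ij}+\varphi[w_i,w_j]x_{ij}+\sum_kw_k\varphi[w_i,w_k,w_j]x_{ik}x_{kj}+O(\|x\|^3).\tag{5}$$

(ii) Work in an eigenbasis of $S$. The constant terms cancel. Within one eigenspace, the average linear coefficient is $\frac12(\varphi'(e^r)+\varphi'(e^{-r}))=-1$. Between the two eigenspaces it is $\varphi[e^r,e^{-r}]=-r\coth r$. The part of $x$ between the eigenspaces is $(x-SxS)/2$, which gives the formula.

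(iii) Put $w=e^{-r}$. By (5),

$$2\kappa_1=\varphi[1,w]-\varphi'(1)=1-\frac r{e^r-1}>0.$$

In the $(1,1)$ entry, the only term up to second order that differs between $U^+$ and $U^-$ is the $k$-th summand. Therefore

$$2\kappa_2=w\varphi[1,w,1]-\tfrac12\varphi''(1)=\frac12-\frac{w(1-w+w\log w)}{(1-w)^2}\ge\frac12-\frac w{1-w}.$$

This is positive for $r\ge2$. □

### 5.2 The Hard Instance

#### 5.2.1 Construction

**Parameters.** Let $K=2^\ell$ with $\ell\ge1$. Each $k<K$ is the last index of the left half of exactly one dyadic interval $J_k\subseteq[K]$. Let $W$ be the orthogonal Haar matrix with rows

$$W_k=|J_k|^{-1/2}\big(\mathbf 1_{\text{left half of }J_k}-\mathbf 1_{\text{right half of }J_k}\big)\quad(k<K),\qquad W_K=K^{-1/2}\mathbf 1.$$

Define $a_k=K^{-1/2}(W\mathbf 1_{[k]})_k$. Then $a_K=1$, and $a_k=\frac12\sqrt{|J_k|/K}$ for $k<K$.

We choose $\ell$ so that $\theta^{4p}\sum_ka_k^{2p}>1$.

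- In the row case, $\sum_ka_k^2=1+\ell/4$, so any sufficiently large $\ell$ works.
- In the entry case, take $\ell=1$, so that $\sum_ka_k^4=17/16$. Since $1+b\ge(r+7)/8>136$, we have $\theta^8\ge1-8/(1+b)>16/17$.

Next fix an integer $M\ge2$ so large that $a_k>2/M$ for all $k$ and

$$\Gamma:=\theta^{4p}\sum_k(a_k-2/M)^{2p}>1.$$

In each case, $K,M,\Gamma$ depend only on $r$. Let $m$ be the largest integer with $4(KM^2)^m\le n$, and let $N=K^m$. For large $n$, we have $c\log n\le m\le C\log n$. For a word $\alpha=(k_1,\dots,k_m)\in[K]^m$, put

$$A_\alpha=\prod_{q=1}^m\theta^2(a_{k_q}-2/M),\qquad\text{so that}\qquad\sum_\alpha A_\alpha^{2p}=\Gamma^m.\tag{6}$$

**A chain of isometries.** For every word $\beta$ of length less than $m$, draw an independent uniform vector $\sigma^\beta\in\{\pm1\}^K$. Let $H_{2q}=\mathbb R^{[K]^q}$ and $H_{2q+1}=\mathbb R^{[K]^q\times[K]}$. For $0\le q<m$, define isometries $Q_j:H_{j-1}\to H_j$ by

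$$Q_{2q+1}=\bigoplus_{\beta\in[K]^q}K^{-1/2}\sigma^\beta,\qquad Q_{2q+2}=\bigoplus_{\beta\in[K]^q}W\operatorname{diag}(\sigma^\beta),$$

where $\sigma^\beta$ is read as a $K\times1$ matrix.

Regard each $H_j$, $0\le j\le2m$, as a coordinate subspace of $\mathbb R^N$, and extend $Q_j$ by zero. Choose an isometry $Q_j'$ from $H_{j-1}^\perp$ onto $(\operatorname{range}Q_j)^\perp$ as a function of $\sigma$, and extend it by zero as well. With an independent uniform sign $\nu$, set $O_j=Q_j+\nu Q_j'$. Then $O_j$ is orthogonal and $\mathbb E[O_j\mid\sigma]=Q_j$.

**A random reflection.** Take the complete $M$-ary tree whose leaves have height 0 and whose root has height $2m$. Assign to each vertex $v$ a standard basis vector $e_v$ of $\mathbb R^n$ and a block of $N$ further coordinates, with inclusion $\iota_v:\mathbb R^N\to\mathbb R^n$. All these coordinates are distinct, which is possible because $2M^{2m}(N+1)\le n$. The root receives $e_1$. The basis vectors of the root's block are denoted by $e_\alpha$, $\alpha\in[K]^m$.

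Independently draw a uniform parity and a uniform index $i\in[M]$. Pair each vertex $v$ whose height $j\ge1$ has that parity with its $i$-th child $w$. These pairs are disjoint. On each pair, define

$$Se_v=e_w,\qquad Se_w=e_v,\qquad S\iota_w=\iota_vO_j,\qquad S\iota_v=\iota_wO_j^\top.$$

Let $S$ fix all other coordinates. Then $S$ is symmetric and $S^2=I$.

For $y=(y_0,\dots,y_{2m})$ with $y_j\in H_j$, write

$$\mathsf X(y)=\sum_v\Big(e_v(\iota_vy_{h(v)})^\top+(\iota_vy_{h(v)})e_v^\top\Big),$$

where $h(v)$ is the height of $v$. Let $B=\mathsf X(1,0,\dots,0)$. Then $\|B\|=1$.

**The schedule.** Assume $T\ge4n$. Give the words $\alpha\in[K]^m$ consecutive blocks of rounds, in lexicographic order. Block $\alpha$ has an odd length $T_\alpha$ with

$$\frac{A_\alpha^{2p}}{2\Gamma^m}T\le T_\alpha\le\frac{A_\alpha^{2p}}{2\Gamma^m}T+2.\tag{7}$$

The blocks use at most $T/2+2N\le T$ rounds. The remaining rounds have zero loss and are omitted from all sums in the lower-bound argument.

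Draw independent uniform signs $s_t$, and let $\tau_\alpha$ be the majority of the signs in block $\alpha$. Put

$$Z=r\sum_{\alpha:\tau_\alpha=1}e_\alpha e_\alpha^\top.$$

We say that the word $(k_1,\dots,k_m)$ exposes the signs $\sigma_i^{(k_1,\dots,k_{q-1})}$ with $i\le k_q$ and $q\in[m]$. For $t$ in block $\alpha$, let $\mathcal F_t$ be generated by $s_1,\dots,s_{t-1}$ and by the signs exposed by words up to and including $\alpha$. This is a filtration, and we write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. By the lexicographic order, exactly the first $k_q$ entries of $\sigma^{(k_1,\dots,k_{q-1})}$ are known during block $\alpha$.

For $t$ in block $\alpha$, let $\pi_t=\mathbb E_t[s_t\tau_\alpha]$. Majority is monotone, so $\pi_t\ge0$. The products $s_t\pi_t$ are the increments of the Doob martingale of $\tau_\alpha$. Summing over the block therefore gives

$$\sum_t\mathbb E\pi_t^2=1,\qquad\sum_t\mathbb E\pi_t=\mathbb E\Big|\sum_ts_t\Big|\in\big[\sqrt{T_\alpha/3},\sqrt{T_\alpha}\big].\tag{8}$$

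The last bounds follow from the second and fourth moments of the sum.

**The comparator.** For real $|\varepsilon|\le1-e^{-r}$, use one more independent draw to set

$$U=\begin{cases}I+\varepsilon B&\text{with probability }(1-\varepsilon^2)/2,\\ e^{rS}\text{ or }e^{-rS}&\text{with probability }(1-\varepsilon^2)/4\text{ each},\\ e^Z&\text{with probability }\varepsilon^2.\end{cases}\tag{9}$$

In all cases $U\in\mathcal B_r$. The probability space is finite, and the law of the variables generating $\mathcal F_t$ does not depend on $\varepsilon$.

#### 5.2.2 Lemma 5.3

On complex symmetric matrices, define

$$\mathcal J_tx=x+2b\big(x-\mathbb E_t[SxS]\big).$$

**Lemma 5.3.** *The map $\mathcal J_t$ is invertible, and $\|\mathcal J_t^{-1}x\|\le\|x\|$. For $t$ in block $\alpha$,*

$$e_1^\top(\mathcal J_t^{-1}B)e_\alpha\ge\frac{A_\alpha}{1+b}.$$

*Proof.* The first claim follows from $\|\mathcal J_tx\|\ge(1+2b)\|x\|-2b\|x\|$.

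Let $\bar Q_j=\mathbb E_tO_j$. This is $Q_j$ with every unknown sign replaced by zero, and $\|\bar Q_j\|\le1$. Conjugating $\mathsf X(y)$ by $S$ changes the vector attached to a vertex of height $j$ as follows.

- If $j\ge1$, it becomes $O_jy_{j-1}$ with probability $1/2$.
- If $j<2m$, it becomes $O_{j+1}^\top y_{j+1}$ with probability $1/(2M)$.
- Otherwise it is unchanged.

Hence $\mathcal J_t\mathsf X(y)=B$ is the system

$$y_j+b(y_j-\bar Q_jy_{j-1})\mathbf 1_{j\ge1}+\frac bM(y_j-\bar Q_{j+1}^\top y_{j+1})\mathbf 1_{j<2m}=\mathbf 1_{j=0}.\tag{10}$$

Define symmetric operators $R_j$ on $H_j$ by $R_{2m}=\theta I$ and

$$R_j=\theta\Big[I+\frac\theta M\big(I-\bar Q_{j+1}^\top R_{j+1}\bar Q_{j+1}\big)\Big]^{-1},\qquad1\le j<2m.$$

Backward induction gives

$$\theta(1-1/M)I\preceq R_j\preceq\theta I.\tag{11}$$

Substitution shows that (10) is solved by

$$y_j=R_j\bar Q_jy_{j-1},\qquad y_0=\Big[1+\frac bM\big(1-\bar Q_1^\top R_1\bar Q_1\big)\Big]^{-1}\ge\frac1{1+b}.$$

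If $R_{2q+2}$ is diagonal, then $R_{2q+1}$ is block diagonal with blocks indexed by $\beta\in[K]^q$, and so $R_{2q}$ is diagonal. By backward induction, this structure holds at every level. Writing $\bar\sigma^\beta=\mathbb E_t\sigma^\beta$ and denoting blocks by a superscript $\beta$, we obtain

$$y_{2q+2}(\beta k)=y_{2q}(\beta)\cdot\Big(R^\beta_{2q+2}W\operatorname{diag}(\bar\sigma^\beta)R^\beta_{2q+1}K^{-1/2}\bar\sigma^\beta\Big)_k.$$

By (11), replacing both $R$ blocks with $\theta I$ changes the last factor by at most $2\theta^2/M$.

If $\beta k$ is a prefix of $\alpha$, then $\operatorname{diag}(\bar\sigma^\beta)\bar\sigma^\beta=\mathbf 1_{[k]}$. The factor is therefore at least $\theta^2(a_k-2/M)$. Multiplying along the prefixes of $\alpha$ gives $y_{2m}(\alpha)\ge A_\alpha/(1+b)$, and $y_{2m}(\alpha)$ is the stated entry. □

#### 5.2.3 Lemma 5.4

Let $X_t^*(\varepsilon)$ be the Karcher mean of the law of $U$ conditional on $\mathcal F_t$.

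**Lemma 5.4.** *There is $\varepsilon_0\in(0,1-e^{-r}]$, depending only on $r$, such that $X_t^*$ extends holomorphically to $|\varepsilon|<\varepsilon_0$ and satisfies*

$$\|X_t^*(\varepsilon)-I\|\le\varepsilon_0,\qquad X_t^*(\varepsilon)=I+\frac\varepsilon2\mathcal J_t^{-1}B+O(\varepsilon^2).$$

*Proof.* By (9), the function $f_t(x,\varepsilon)=\mathbb E_t\mathrm{Log}_{I+x}U$ equals

$$\frac{1-\varepsilon^2}2\mathrm{Log}_{I+x}(I+\varepsilon B)+\frac{1-\varepsilon^2}4\sum_\pm\mathbb E_t\mathrm{Log}_{I+x}e^{\pm rS}+\varepsilon^2\,\mathbb E_t\mathrm{Log}_{I+x}e^Z.$$

By Lemma 5.2(i), this expression is holomorphic for complex $\|x\|,|\varepsilon|<c$, and its second derivatives are bounded by $C$.

The linear part of $\mathrm{Log}_{I+x}(I+\varepsilon B)$ is $\varepsilon B-x$. Together with Lemma 5.2(ii), this gives

$$f_t(x,\varepsilon)=-\mathcal J_tx+\frac\varepsilon2B+\omega(x,\varepsilon),$$

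where $\|\omega\|\le C(\|x\|+|\varepsilon|)^2$ and $\|\partial_x\omega\|\le C(\|x\|+|\varepsilon|)$.

Take $\varepsilon_0$ small in terms of $r$. By Lemma 5.3, for $|\varepsilon|\le\varepsilon_0$ the map

$$x\mapsto\mathcal J_t^{-1}\big(\varepsilon B/2+\omega(x,\varepsilon)\big)$$

sends the ball $\|x\|\le\varepsilon_0$ into itself and is $\frac12$-Lipschitz there. Its iterates from 0 are holomorphic in $\varepsilon$, are real for real $\varepsilon$, and converge uniformly. The limit $x(\varepsilon)$ is a zero of $f_t$, so $I+x(\varepsilon)$ is the Karcher mean for real $\varepsilon$. Finally, $x(0)=0$, and differentiating the fixed-point equation gives the expansion. □

#### 5.2.4 Lemma 5.5

For $t$ in block $\alpha$, set

$$E_t=\tfrac12(e_1e_\alpha^\top+e_\alpha e_1^\top)\ \text{ in the row case},\qquad E_t=e_1e_1^\top\ \text{ in the entry case}.$$

Let $Z^\pm$ be $Z$ with $\tau_\alpha$ replaced by $\pm1$, and define

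$$\psi_t(X)=\tfrac12\,\mathbb E_t\operatorname{tr}\Big(E_t\big(\mathrm{Log}_Xe^{Z^+}-\mathrm{Log}_Xe^{Z^-}\big)\Big).$$

Given $\mathcal F_t$, the sign $s_t$ has mean zero, and $(s_t,\tau_\alpha)$ is independent of $S$ and of the other majorities. Only the last branch of (9) is correlated with $s_t$. Thus, for every $\mathcal F_t$-measurable $X$,

$$\mathbb E_t\big[s_t\operatorname{tr}(E_t\mathrm{Log}_XU)\big]=\varepsilon^2\pi_t\psi_t(X).\tag{12}$$

Define

$$V(\varepsilon)=\varepsilon^2\sum_t\mathbb E\big[\pi_t\psi_t(X_t^*(\varepsilon))\big].$$

**Lemma 5.5.** *There is a real $\varepsilon$ with $|\varepsilon|\le\varepsilon_0/2$ such that*

$$|V(\varepsilon)|\ge\big(c\,\Gamma^{m/2}m^{-8}-1\big)\sqrt T.$$

*Proof.* By Lemmas 5.2(i) and 5.4, $V(\varepsilon)=\sum_jv_j\varepsilon^j$ is holomorphic for $|\varepsilon|<\varepsilon_0$. On that disc, (8) gives

$$|V(\varepsilon)|\le C\sum_\alpha\sqrt{T_\alpha}\le C\sqrt{NT}.\tag{13}$$

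For $t$ in block $\alpha$, Lemmas 5.2(iii) and 5.4 give

$$\psi_t(X_t^*(\varepsilon))=\kappa_p\Big(\frac\varepsilon2\,e_1^\top(\mathcal J_t^{-1}B)e_\alpha\Big)^p+O(\varepsilon^{p+1}).$$

Using Lemma 5.3, $\pi_t\ge0$ and (6)–(8), we find

$$v_{p+2}\ge c\sum_\alpha A_\alpha^p\sqrt{T_\alpha}\ge c\,\Gamma^{m/2}\sqrt T.\tag{14}$$

Let $V_k$ be the Taylor polynomial of $V$ of degree $k$. By (13) and Cauchy's estimates,

$$|V-V_k|\le C2^{-k}\sqrt{NT}\qquad\text{on }\mathcal I=[-\varepsilon_0/2,\varepsilon_0/2].$$

Since $N=K^m$, we can choose $4\le k\le Cm$ so that this error is at most $\sqrt T$.

Markov's inequality states that $\max_{\mathcal I}|P'|\le(2k^2/\varepsilon_0)\max_{\mathcal I}|P|$ for real polynomials $P$ of degree at most $k$. Applying it $p+2\le4$ times to $V_k$ yields

$$v_{p+2}\le Cm^8\Big(\max_{\mathcal I}|V|+\sqrt T\Big).$$

Combining this with (14) proves the lemma. □

### 5.3 Regret Analysis

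#### 5.3.1 Proof of Theorem 3.3

*Proof.* Fix $\varepsilon$ from Lemma 5.5. Choose $\chi\in\{\pm e^{-r-1}\}$ with $\chi V(\varepsilon)\ge0$, and write $X_t^*=X_t^*(\varepsilon)\in\mathcal B_r$.

**The feedback.** When the algorithm plays $X_t$, put $\Delta_t=d(X_t,X_t^*)$. Report the value 0 and the Riemannian gradient

$$\xi_t=-\chi s_t\mathbf 1_{\Delta_t\le1}X_tE_tX_t-\delta\,\frac{\mathrm{Log}_{X_t}X_t^*}{\max(1,\Delta_t)}.\tag{15}$$

By induction, $X_t$ is $\mathcal F_t$-measurable.

In Cholesky coordinates, the first term of (15) is $g_t'=-\chi s_t\mathbf 1_{\Delta_t\le1}L_t^\top E_tL_t$. Since $L_t^\top e_1$ is a multiple of $e_1$, we have $g_t'\in\mathcal V$. If $\Delta_t\le1$, then $X_t\in\mathcal B_{r+1}$, and so $\|g_t'\|_F\le|\chi|\|X_t\|\le1$. The second term has Riemannian norm at most $\delta$. This gives the required decomposition.

**The linearized regret.** Put

$$\ell_t=-\langle\xi_t,\mathrm{Log}_{X_t}U\rangle_{X_t},\qquad u_t=\chi\varepsilon^2\pi_t\psi_t(X_t^*).$$

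By Lemma 5.2(i), $\psi_t$ is bounded by $C$ on $\mathcal B_{r+1}$ and is $C$-Lipschitz there in operator norm. Also, $\|X_t-X_t^*\|\le e^{r+1}\Delta_t$ when $\Delta_t\le1$. Let $C_1$ be sufficiently large in terms of $r$.

If $\Delta_t\le1$, then (2) and (12) give

$$\mathbb E_t\ell_t\ge\chi\varepsilon^2\pi_t\psi_t(X_t)+\delta\Delta_t^2\ge u_t-C_1\pi_t\Delta_t+\delta\Delta_t^2\ge u_t-\frac{C_1^2\pi_t^2}{4\delta}.$$

If $\Delta_t>1$, then (2) gives

$$\mathbb E_t\ell_t\ge\delta\ge C_1\pi_t-\frac{C_1^2\pi_t^2}{4\delta}\ge u_t-\frac{C_1^2\pi_t^2}{4\delta}.$$

Summing over $t$ and using (8), we obtain

$$\mathbb E\sum_t\ell_t\ge e^{-r-1}|V(\varepsilon)|-\frac{C_1^2N}{4\delta}.$$

The last term is at most $\sqrt T$ when $T\ge Cn^2/\delta^2$. By Lemma 5.5, some outcome of the random draws therefore satisfies

$$\sum_t\ell_t\ge\big(c\,\Gamma^{m/2}m^{-8}-2\big)\sqrt T.\tag{16}$$

**The losses.** Fix this outcome, and with it $U$ and all pairs $(X_t,\xi_t)$. Let $F_t$ be given by Lemma 5.1 for $(X_t,U,\xi_t)$ with $\lambda=1/T$. Since $\|\xi_t\|_{X_t}\le2$, these losses satisfy Assumption 3.2.

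On these losses, the algorithm receives exactly the feedback (15), so it produces the same iterates. As $U\in\mathcal B_r$,

$$Reg_T\ge\sum_t\big(F_t(X_t)-F_t(U)\big)\ge\sum_t\ell_t-1.$$

Finally, $\Gamma>1$ and $c\log n\le m\le C\log n$. Hence (16) implies (4) for a suitable $c>0$ and all sufficiently large $n$. □

#### 5.3.2 Proof of Corollary 3.4

*Proof.* Apply Theorem 3.3 with $\delta=1/n$. The Cauchy–Schwarz inequality gives

$$\mathrm{Row}(g'')\le\mathrm{Ent}(g'')\le n\Big(\sum_t\|g_t''\|_F^2\Big)^{1/2}\le\sqrt T.$$

In the row case $\mathrm{Row}(g')\le\sqrt T$, and in the entry case $\mathrm{Ent}(g')\le\sqrt T$. The relevant norm of $g$ is thus at most $2\sqrt T$, and (4) gives $\Lambda\ge n^c/2$.

If $X_t\in\mathcal B_r$, the map $g\mapsto L_t^{-\top}gL_t^{-1}$ preserves $\mathcal V$ and increases Frobenius norms by a factor of at most $e^r$. The relevant norm of $G$ is then at most $2e^r\sqrt T$. □

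#### 5.3.3 Proof of Theorem 3.5

*Proof.* Let $P_t=\operatorname{diag}(P_{t,i})$ and $\rho_{t,i}=(\sum_{j\ge i}G_{t,ij}^2)^{1/2}$. For $Y\in\mathcal B_r$, write

$$Y=X_t^{1/2}e^HX_t^{1/2},\qquad\xi=\mathrm{Log}_{X_t}Y=X_t^{1/2}HX_t^{1/2}.$$

Then $\|H\|\le2r$ and $\|\xi\|\le2re^r$. Since $e^h-1-h\ge\frac12e^{-2r}h^2$ for $|h|\le2r$,

$$Y-X_t-\xi\succeq\tfrac12e^{-2r}\xi X_t^{-1}\xi\succeq c_0\xi^2,\qquad c_0=\tfrac12e^{-3r}.$$

The geodesic from $X_t$ to $Y$ stays in $\mathcal B_r$, so the derivative of $\Psi_t$ at $X_t$ in the direction $\xi$ is nonnegative. Convexity of the past losses now gives

$$\Psi_t(Y)-\Psi_t(X_t)\ge\operatorname{tr}\big(P_t(Y-X_t-\xi)\big)\ge c_0\sum_iP_{t,i}\|\xi e_i\|^2.\tag{17}$$

Convexity of $F_t$ gives

$$F_t(Y)-F_t(X_t)\ge\operatorname{tr}(G_t\xi)\ge-2\sum_i\rho_{t,i}\|\xi e_i\|.\tag{18}$$

For $0\le z\le2re^r$, $\rho>0$ and $P\ge0$, we have

$$2\rho z-c_0Pz^2\le C\min(\rho,\rho^2/P)\le3C\big(\sqrt{P^2+\rho^2}-P\big).$$

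The bound by the last expression also holds when $\rho=0$.

Since $P_{t,i}$ is nondecreasing in $t$, we have $\Psi_{t+1}\ge\Psi_t+F_t$. Adding (17) and (18) and minimizing over $Y$ therefore yields

$$\min_{\mathcal B_r}\Psi_{t+1}\ge\min_{\mathcal B_r}\Psi_t+F_t(X_t)-C\sum_i(P_{t+1,i}-P_{t,i}).$$

We sum over $t$, using $\Psi_1=0$ and $\sum_iP_{T+1,i}=\mathrm{Row}(G)$. For every $U\in\mathcal B_r$, this gives

$$\sum_tF_t(X_t)\le\Psi_{T+1}(U)+C\,\mathrm{Row}(G)\le\sum_tF_t(U)+(e^r+C)\,\mathrm{Row}(G).\qquad\square$$
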